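\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Ratio problems with nonlinear denominators in clustering and imaging:\\
Parametric cuts or NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good segment of an image has a weak boundary, a cohesive interior and a
substantial size. Ratio criteria reconcile these goals by dividing the
weight of the boundary by a score for the others. Hochbaum solved two such
problems, both with linear denominators, by parametric minimum cut. We ask
which denominators can be used. We answer this for every continuous function
of a fixed number of node weights, internal weights and cut weights of a
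seeded segment and its complement. The deciding property is convexity in the
directions in which these quantities move as the segment grows, together
with a monotonicity condition. If the property holds, a parametric cut is
always optimal and the problem is solvable in pseudo-polynomial time. If it
fails, the problem is strongly NP-hard. For smooth denominators we also
determine which problems remain polynomial for arbitrary weights. The
tractable class includes denominators that are neither convex nor
supermodular. For example, normalized cut with signed affinities between a
fixed number of colors is polynomial when the affinity matrix is copositive,
and is otherwise NP-hard or trivial.
\end{abstract}

\section{Introduction}

In graph based segmentation the pixels of an image are the nodes of a graph,
and edge weights express similarity. An object should be weakly attached to
its background. Minimizing the attachment alone favors tiny objects, so the
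cut is commonly divided by a quantity that rewards size or cohesion.

The choice of this denominator decides the complexity of the problem.
Hochbaum \cite{Hoc} gave polynomial time algorithms for dividing by the
weight of the edges inside the segment, a variant of {\em normalized cut},
and for dividing by the weight of its nodes, the {\em ratio regions} problem
of Cox et al.\ \cite{Cox}. The criteria of Shi and Malik \cite{SM} and of
Wang and Siskind \cite{WS} look much the same, and are NP-hard. Each of the
two tractable ratios addresses only two of the three goals. To address all
three one would divide by some function of both cohesion and size, and
perhaps of the color histogram as well. Which functions keep the problem
tractable? And is any of them tractable even though its optimum cannot be
found among the parametric cuts?

Two sufficient conditions for tractability are known. If the denominator is
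a supermodular function of the segment, then submodular minimization applies
\cite{GLS}. If it is a convex function of a few linear quantities, then the
ratio is quasi-concave of low rank. For such objectives there are
pseudo-polynomial algorithms \cite{BLOW} and approximation schemes
\cite{GR,MS}, provided the linearized problems are tractable. For one
nonnegative node weight, a single parametric computation suffices
\cite{FI}. General nonlinear functions of regional statistics have been
treated by local search \cite{Gor}. Lim, Jung and Kohli \cite{LJK} enumerate
the minimum cuts for all values of several parameters, and use them as
approximate solutions for arbitrary nonlinear terms. The hardness results we
are aware of concern particular criteria.

We give a condition, called {\em nested convexity}, that is both necessary
and sufficient. It asks for convexity only along the directions that join a
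segment to a larger one. A nested-convex denominator is always optimized by
a parametric cut, and every other continuous denominator gives a strongly
NP-hard problem. The answer to the second question is thus no, unless P=NP.
For smooth denominators we obtain a finer classification, into polynomial,
weakly NP-hard and strongly NP-hard problems, that can be read off the first
two derivatives.

Several ingredients are classical. A function that is convex along the edge
directions of a polytope attains its maximum at a vertex \cite{Tar,HR}, and
Section~\ref{sec:approach} is in the spirit of that principle. We also use
the level sets of Lov\'asz \cite{Lov}, and a Jensen inequality for monotone
sequences of the kind studied by Brunk \cite{Bru}. Solving one linear
program for each value, or each small range of values, of the criteria
follows \cite{BLOW,MS}. The reduction in Section~\ref{sec:weak} combines the
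geometrically growing coefficients of Matsui \cite{Mat} with the doubling of
variables of \cite{HMNT}.

\section{Notation}

Let $G=(V,E)$ be an undirected graph on $n$ nodes. It carries $q+1$ sets of
edge weights $w^0,\ldots,w^q$ and $p$ sets of node weights
$v^1,\ldots,v^p$, all nonnegative and rational. The numbers $p$ and $q$ are
fixed. The input includes disjoint nonempty {\em seeds} $A,B\subset V$, and
a {\em segment} is a set $S$ with $A\subseteq S\subseteq V\setminus B$.

Let $\bar S=V\setminus S$. We write $C_h(S,\bar S)$ for the $w^h$-weight of
the cut, $C_h(S,S)$ for the $w^h$-weight of the edges inside $S$, each
counted once, and $V_h(S)=\sum_{i\in S}v^h_i$. We shorten $C_0(S,\bar S)$
to $C_0(S)$. The {\em profile} $u(S)$ is the vector of dimension $k=3q+2p$
made of the edge blocks and the node blocks
\[
\big(C_h(S,S),\,C_h(S,\bar S),\,C_h(\bar S,\bar S)\big),\quad 1\le h\le q,
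\qquad
\big(V_h(S),\,V_h(\bar S)\big),\quad 1\le h\le p.
\]
We assume that every segment has $C_0(S)>0$ and
$u(S)\in\Omega=(0,\infty)^k$. A coordinate that the criterion ignores can
always be made positive by adding weight within or between the seeds.

A {\em denominator} is a continuous function $\phi:\Omega\to[0,\infty)$. For
each fixed denominator we study the problem
\[
\mbox{(R$_\phi$)}\qquad \min_{S\ {\rm segment}}\ \frac{C_0(S)}{\phi(u(S))},
\]
where division by zero gives $+\infty$.

Express $w^1,\ldots,w^q,v^1,\ldots,v^p$ as integer multiples of a common
unit, and let $W$ be the largest of their $q+p$ totals in that unit. Note
that $W$ does not involve $w^0$. An algorithm is {\em pseudo-polynomial} if
it is polynomial in the input size and $W$. A problem is {\em strongly
NP-hard} if it is NP-hard, under Turing reductions, when all weights are
fractions with polynomially bounded numerators and a polynomially bounded
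common denominator. It is {\em weakly NP-hard} if it is NP-hard and has a
pseudo-polynomial algorithm.

We call $\phi$ {\em computable} if two conditions hold. First, for rational
$u$ the value $\phi(u)$ can be approximated within $2^{-b}$ in time
polynomial in $b$ and the size of $u$. Second, for rational $u,u'$ and
$c,c'>0$, the numbers $\phi(u)/c$ and $\phi(u')/c'$ either are equal or
differ by at least $2^{-P}$, with $P$ polynomial in the size of these data.
Ratios can then be compared exactly. Rational functions over $\mathbb Q$,
their roots, and maxima and minima of these are computable.

\section{The family of ratio problems}

\subsection{Nested-convex denominators}

When a node joins a segment, each edge at that node passes from the cut to
the inside, or from the outside to the cut. The weight of the node passes to
the inside. Accordingly, we define the {\em moves} to be the $2q+p$ vectors
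that equal
\[
(1,-1,0)\ \mbox{ or }\ (0,1,-1)\ \mbox{ in one edge block},\qquad
\mbox{or }\ (1,-1)\ \mbox{ in one node block},
\]
and vanish elsewhere. If $K$ is the cone they generate, then
\begin{equation}\label{eq:nest}
S\subseteq T\quad\Longrightarrow\quad u(T)-u(S)\in K .
\end{equation}
Let $r_h$ equal $(-1,2,-1)$ in edge block $h$ and vanish elsewhere. This
vector enlarges the cut while keeping the total degree of each side fixed.

A denominator $\phi$ is {\em nested-convex} if
\begin{description}
\item[(N1)] $\phi$ is convex on every interval $[u,u+g]\subset\Omega$ with
$g\in K$, and
\item[(N2)] $\phi(u+\tau r_h)\le\phi(u)$ for all $h$ and $\tau\ge0$ such
that $u,\,u+\tau r_h\in\Omega$.
\end{description}
For twice continuously differentiable $\phi$, let $Q(u)$ be the matrix with
entries $g^T\nabla^2\phi(u)\,g'$, where $g,g'$ range over the moves. Then
(N1) says that every $Q(u)$ is {\em copositive}: $\xi^TQ(u)\xi\ge0$ for all
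$\xi\ge0$.

\subsection{Parametric cuts}

For $\mu\in\mathbb R^k$ with $\mu\cdot r_h\le0$ for all $h$, let
\[
f_\mu(S)=C_0(S)-\mu\cdot u(S).
\]
This is a quadratic polynomial in the indicator vector $x$ of $S$. The
coefficient of $x_ix_j$ is $-2w^0_{ij}+\sum_hw^h_{ij}\,\mu\cdot r_h\le0$.
Hence $f_\mu$ is submodular, and is minimized by one minimum $s,t$-cut
\cite{PR}. Among the segments that minimize it there is a unique minimal
one, $S_\mu$. We call the sets $S_\mu$ the {\em parametric cuts}. The nested
sequences of solutions in \cite{Hoc} arise when $\mu$ runs along one
coordinate axis.

\subsection{Overview}

Our main results are the following two theorems.

\begin{thm}\label{thm:main}
Let $\phi$ be any denominator.
\begin{enumerate}
\item[(a)] If $\phi$ is nested-convex, then in every instance some
parametric cut is optimal for {\rm(R$_\phi$)}. If $\phi$ is also computable,
then {\rm(R$_\phi$)} is solvable in pseudo-polynomial time.
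\item[(b)] If $\phi$ is not nested-convex, then there is an instance in
which no parametric cut is optimal, and {\rm(R$_\phi$)} is strongly NP-hard.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:smooth}
Let $\phi$ be nested-convex, computable and three times continuously
differentiable. If $Q(u)$ is entrywise nonnegative for every $u\in\Omega$,
then {\rm(R$_\phi$)} is solvable in polynomial time. Otherwise it is weakly
NP-hard.
\end{thm}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:approach}--\ref{sec:hard}
and Theorem~\ref{thm:smooth} in Section~\ref{sec:large}.
Section~\ref{sec:lp} also gives an approximation scheme, and a condition
under which it is exact for arbitrary edge weights. Table~\ref{tab:1} lists
some special cases. The first four rows are the familiar criteria, and the
others are derived in Section~\ref{sec:remarks}.

\begin{table}[htb]
\begin{center}\begin{footnotesize}
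\begin{tabular}{|l|l|l|}\hline
{\bf Criterion} & {\bf Denominator} & {\bf Complexity}\\ \hline\hline
Normalized cut variant & $C_1(S,S)$ & polynomial \cite{Hoc}\\
Ratio regions & $V_1(S)$ & polynomial \cite{Hoc}\\
Shi--Malik & $V_1(S)V_1(\bar S)$ & strongly NP-hard, fails (N1)\\
Ratio cut & $C_1(S,\bar S)$ & strongly NP-hard, fails (N2)\\ \hline
Cohesion times size & $C_1(S,S)V_1(S)$ & polynomial\\
Their geometric mean & $\sqrt{C_1(S,S)V_1(S)}$ & strongly NP-hard\\
Density & $C_1(S,S)/V_1(S)$ & strongly NP-hard\\
Cubed cohesion per size & $C_1(S,S)^3/V_1(S)$ & weakly NP-hard; polynomial if $V_1(S)=|S|$\\
Five signed hues & Section~\ref{sec:color} & weakly NP-hard; polynomial for pixel counts\\ \hline
\end{tabular}
\end{footnotesize}
\caption{The complexity of dividing a cut by various denominators.\label{tab:1}}
\end{center}
\end{table}

\section{The solution approach}\label{sec:approach}

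The $\lambda$-question for (R$_\phi$) is answered by minimizing
$F(S)=C_0(S)-\lambda\phi(u(S))$, where $\lambda\ge0$. If $\phi$ were convex,
we could replace it by its tangent plane at the optimum. For a nested-convex
$\phi$ the tangent plane need not lie below $\phi$. It does lie below $\phi$
at the subsets and supersets of the optimum, and for a submodular function
it is well known that these are the only sets that need to be checked.

\begin{lem}\label{lem:tangent}
Let $\phi$ be nested-convex and differentiable, and let $S^*$ be an
inclusion-minimal minimizer of $F$. Then $S^*=S_\mu$ for
$\mu=\lambda\nabla\phi(u(S^*))$.
\end{lem}
\pf By (N2), $\mu\cdot r_h\le0$ for all $h$. Let $T$ be a segment that
contains $S^*$ or is contained in it. By (\ref{eq:nest}) and (N1),
$\lambda\phi(u(T))-\lambda\phi(u(S^*))\ge\mu\cdot(u(T)-u(S^*))$. Therefore
\[
f_\mu(T)-f_\mu(S^*)\ \ge\ F(T)-F(S^*)\ \ge\ 0,
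\]
and the last inequality is strict if $T$ is a proper subset of $S^*$. For an
arbitrary segment $T$, submodularity now gives
\[
f_\mu(T)-f_\mu(S^*)\ge
[f_\mu(T\cap S^*)-f_\mu(S^*)]+[f_\mu(T\cup S^*)-f_\mu(S^*)]\ge0,
\]
with strict inequality unless $T\supseteq S^*$. \qed

\medskip
The sum of each block of the profile does not depend on $S$. There are thus
at most $(W+1)^{2q+p}$ candidates for $u(S^*)$. When the gradient is
available, the $\lambda$-question is answered by that many minimum
$s,t$-cuts.

\begin{thm}\label{thm:param}
If $\phi$ is nested-convex, then some parametric cut is optimal for
{\rm(R$_\phi$)}.
\end{thm}
\pf If $\phi$ is positive and differentiable, apply Lemma~\ref{lem:tangent}
with $\lambda$ equal to the optimal ratio. The minimizers of $F$ are then
exactly the optimal segments.

In general, let $\omega_j$ be a smooth probability density with compact
support in $(0,1/j)^k$, and let
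$\phi_j(u)=1/j+\int\phi(u+s)\,\omega_j(s)\,ds$. Conditions (N1) and (N2)
survive these translations and averages. So $\phi_j$ is positive, smooth and
nested-convex, and it converges to $\phi$ pointwise. There are finitely many
segments, so one parametric cut maximizes $\phi_j(u(S))/C_0(S)$ for
infinitely many $j$. That cut maximizes $\phi(u(S))/C_0(S)$ as well. \qed

\section{A formulation for all nested-convex denominators}\label{sec:lp}

We now give algorithms that need no derivatives. They produce a list of
segments without looking at $\phi$.

As in \cite{Hoc}, let $x_i$ indicate that $i\in S$, and let $y_{ij}$
indicate that both $i$ and $j$ are in $S$. Let $U(x,y)$ be the vector with
blocks
\[
\sum_{[i,j]\in E}w^h_{ij}\,\big(y_{ij},\ x_i+x_j-2y_{ij},\ 1-x_i-x_j+y_{ij}\big)
\qquad\mbox{and}\qquad \sum_{i\in V}v^h_i\,(x_i,\ 1-x_i).
\]
For a closed box $D\subset\Omega$, possibly a single point, consider the
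linear program
\[
\begin{array}{ll}
\mbox{(LP$_D$)}\quad\min & c(x,y)=\sum_{[i,j]\in E}w^0_{ij}(x_i+x_j-2y_{ij})\\[2pt]
\mbox{subject to} & y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad y_{ij}\ge0\qquad\mbox{for all }[i,j]\in E\\
& x_i=1\ \ (i\in A),\qquad x_i=0\ \ (i\in B),\qquad 0\le x\le1\\
& U(x,y)\in D.
\end{array}
\]
A segment $S$ with $u(S)\in D$ gives a feasible solution with $c=C_0(S)$ and
$U=u(S)$.

\subsection{Rounding to a nested sequence}

\begin{lem}\label{lem:jensen}
Let $\phi$ satisfy {\rm(N1)}, let $S_1\subset\cdots\subset S_\ell$ be
segments, and let $\theta_j>0$ sum to $1$. Then
$\phi\big(\sum_j\theta_ju(S_j)\big)\le\sum_j\theta_j\phi(u(S_j))$.
\end{lem}
\pf The case $\ell=1$ is trivial. For $\ell>1$ let
$u'=\sum_{j<\ell}\theta_ju(S_j)/(1-\theta_\ell)$. By (\ref{eq:nest}),
$u(S_\ell)-u'\in K$. So the left side is at most
$(1-\theta_\ell)\phi(u')+\theta_\ell\phi(u(S_\ell))$, and induction applies
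to $\phi(u')$. \qed

\medskip
The {\em level sets} of $x$ are the segments $S(\tau)=\{i:x_i\ge\tau\}$ for
$0<\tau\le1$. They are nested, so at most $n$ of them are distinct.

\begin{lem}\label{lem:round}
Let $\phi$ be nested-convex and let $(x,y)$ be feasible for {\rm(LP$_D$)}.
For $\tau$ uniform on $(0,1]$,
\[
\E\,C_0(S(\tau))\le c(x,y),\qquad
\E\,\phi(u(S(\tau)))\ \ge\ \phi\big(\E\,u(S(\tau))\big)\ \ge\ \phi(U(x,y)).
\]
In particular, some level set has ratio at most $c(x,y)/\phi(U(x,y))$.
\end{lem}
\pf Node $i$ is in $S(\tau)$ with probability $x_i$. Both $i$ and $j$ are in
it with probability $\hat y_{ij}=\min\{x_i,x_j\}\ge y_{ij}$. Hence
$\E\,C_0(S(\tau))=c(x,\hat y)\le c(x,y)$, and
\[
U(x,y)=\E\,u(S(\tau))+\sum_h\Big(\sum_{[i,j]\in E}w^h_{ij}(\hat y_{ij}-y_{ij})\Big)r_h .
\]
Applying (N2) one block at a time gives the last inequality. The
intermediate points are in $\Omega$ because $\Omega$ is a product. The middle
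inequality is Lemma~\ref{lem:jensen}. Finally, if
$\lambda=c(x,y)/\phi(U(x,y))$ is finite, then
$C_0(S(\tau))-\lambda\phi(u(S(\tau)))$ has nonpositive expectation, so it is
nonpositive for some $\tau$. \qed

\begin{thm}\label{thm:list}
By solving at most $(W+1)^{2q+p}$ linear programs one obtains a list of at
most $n(W+1)^{2q+p}$ segments that contains an optimal solution of
{\rm(R$_\phi$)} for every nested-convex $\phi$.
\end{thm}
\pf For each candidate profile $u$, solve (LP$_{\{u\}}$) and, if it is
feasible, list the level sets of the solution found. Let $S^*$ be optimal
for $\phi$. For $u=u(S^*)$ the solution found has $c\le C_0(S^*)$ and
$U=u(S^*)$. By Lemma~\ref{lem:round}, one of its level sets is optimal. \qed

\medskip
This completes the proof of Theorem~\ref{thm:main}(a).

\medskip
\noindent{\bf Remark:} If $\phi$ extends continuously to the closed orthant,
then so do (N1) and (N2). Theorem~\ref{thm:list} then holds, with the same
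proof, for profiles with zero coordinates.

\subsection{An approximation scheme, and when it is exact}

Call $\phi$ {\em stable} if it is positive and there is a constant $L$ such
that $\phi(u')\le t^L\phi(u)$ whenever $t\ge1$ and $u/t\le u'\le tu$
coordinatewise. Products of powers of the coordinates are stable.

Every coordinate of a profile lies between the smallest positive weight and
the largest total weight. Cover this range by consecutive intervals whose
endpoints have ratio $1+\eps$, and form all $k$-fold products $D$ of these
intervals. Let ${\cal L}_\eps$ consist of the level sets of one optimal
solution of each feasible (LP$_D$). This list is computed in time polynomial
in the input size and $1/\eps$.

\begin{thm}\label{thm:approx}
If $\phi$ is nested-convex and stable, then ${\cal L}_\eps$ contains a
segment whose ratio is at most $(1+\eps)^L$ times the optimum.
\end{thm}
\pf Let $S^*$ be optimal and let $D$ be a box containing $u(S^*)$. The
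solution of (LP$_D$) has $c\le C_0(S^*)$ and
$\phi(U)\ge(1+\eps)^{-L}\phi(u(S^*))$. Apply Lemma~\ref{lem:round}. \qed

\medskip
For computable $\phi$ this is a fully polynomial approximation scheme.
Distinct ratios can be exponentially close, so the scheme does not by itself
give the optimum. It does when size is measured in pixels and the convexity
is strict in the following sense. Let $z$ and $z'$ denote the coordinate
$V_1(S)$ of $u$ and of $u'$. Suppose that for some constant $\kappa>0$,
\begin{equation}\label{eq:strict}
\frac{\phi(u)+\phi(u')}{2}\ \ge\
\Big(1+\kappa\Big(\frac{z'-z}{z'+z}\Big)^2\Big)\,\phi\Big(\frac{u+u'}{2}\Big)
\qquad\mbox{whenever }u'-u\in K .
\end{equation}

\begin{thm}\label{thm:exact}
Let $\phi$ be nested-convex, stable and computable, and let it satisfy
{\rm(\ref{eq:strict})}. On instances with $V_1(S)=|S|$, and with all other
weights arbitrary, {\rm(R$_\phi$)} is solvable in polynomial time.
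\end{thm}
\pf Choose $\eps$ of order $n^{-2}$ with $(1+\eps)^L<1+\kappa/(16n^2)$. We
show that every optimal segment $S^*$ is in ${\cal L}_\eps$. Let $(x^*,y^*)$
be its indicator vectors. Let $(x,y)$ be the solution found for a box $D$
containing $u(S^*)$, and let $\Delta=\sum_i|x_i-x^*_i|$.

The midpoint of $(x,y)$ and $(x^*,y^*)$ is feasible for (LP$_D$) and costs
at most $C_0(S^*)$. Let $S(\tau)$ denote the level sets of this midpoint.
Let $u^+$ and $u^-$ be their average profiles over $\tau\le1/2$ and over
$\tau>1/2$. Then $u^+-u^-\in K$. In the two ranges, node $i$ is in $S(\tau)$
with probability $\max\{x_i,x_i^*\}$ and $\min\{x_i,x_i^*\}$ respectively.
Hence $z^+-z^-=\Delta$, while $z^++z^-\le2n$. Apply Lemma~\ref{lem:jensen}
to each range, and then (\ref{eq:strict}), Lemma~\ref{lem:round} and
stability:
\[
\E\,\phi(u(S(\tau)))\ \ge\ \frac{\phi(u^+)+\phi(u^-)}2\ \ge\
\Big(1+\frac{\kappa\Delta^2}{4n^2}\Big)(1+\eps)^{-L}\phi(u(S^*)).
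\]
No level set has a smaller ratio than $S^*$, and
$\E\,C_0(S(\tau))\le C_0(S^*)$. So the left side is at most $\phi(u(S^*))$.
The choice of $\eps$ now gives $\Delta<1/2$, and therefore
$S^*=\{i:x_i\ge1/2\}$. \qed

\section{All other denominators are strongly NP-hard}\label{sec:hard}

Here we know only that $\phi$ is continuous and violates one inequality. It
need not be differentiable or computable. We touch its graph from above by a
quadratic function on a fine grid, and build the instance around the point
of contact. The reduction tries all polynomially many candidates for this
point and for the slope there, so it never evaluates $\phi$. Throughout, a
{\em constant} depends on $\phi$ only.

\subsection{Constructing instances}

The instances have seeds $A=\{s,s'\}$ and $B=\{t,t'\}$, and some free nodes.
A segment is $A\cup X$, where $X$ is a set of free nodes with indicator
vector $x$. Any fixed nonnegative vector can be added to the profile by
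placing weights on the edges $[s,s']$, $[s,t]$, $[t,t']$ and on the nodes
$s,t$.

\begin{lem}\label{lem:build}
For rational data the following can be realized in polynomial time.
\begin{enumerate}
\item[(a)] The profile $u^0+\sum_ix_ig_i$, if $g_i\in K$ and
$\sum_i\|g_i\|_\infty$ is less than every coordinate of $u^0$.
\item[(b)] The numerator $f_0+\sum_if_ix_i-\sum_{i<j}f_{ij}x_ix_j$, if
$f_{ij}\ge0$ and $f_0>\sum_i|f_i|+\sum_{i<j}f_{ij}$.
\end{enumerate}
\end{lem}
\pf (a) An edge block of $g_i$ has the form $(\alpha,\beta-\alpha,-\beta)$
with $\alpha,\beta\ge0$. Give $[i,s]$ weight $\alpha$ and $[i,t]$ weight
$\beta$. These edges contribute $(0,\alpha,\beta)$ if $x_i=0$ and
$(\alpha,\beta,0)$ if $x_i=1$. For a node block $(\alpha,-\alpha)$, give $i$
weight $\alpha$. The total contribution at $x=0$ is below $u^0$ in every
coordinate, and the seeds supply the difference.

(b) Since $-x_ix_j=\frac12(|x_i-x_j|-x_i-x_j)$, give $[i,j]$ weight
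$f_{ij}/2$. The remaining linear coefficients $f_i'$ satisfy
$\sum_i|f'_i|<f_0$. Place weight $|f'_i|$ on $[i,t]$ if $f'_i\ge0$, and on
$[i,s]$ otherwise. A positive constant term is left, and it is placed on
$[s,t]$. \qed

\subsection{Failure of convexity}\label{sec:N1}

Suppose that (N1) fails. By continuity there are rational $u\in\Omega$,
$g\in K$ and $a_0\in(0,1)$, with $u+g\in\Omega$, such that
$\psi(a)=\phi(u+ag)$ exceeds its chord $\ell(a)=(1-a)\psi(0)+a\psi(1)$ at
$a_0$. Fix $\gamma>0$ so small that
\[
\chi(a)=\psi(a)-\ell(a)-\gamma a(1-a)
\]
has $\delta=\chi(a_0)>0$. Since $\chi(0)=\chi(1)=0$, there is a rational
$\eta>0$ with $\chi<\delta$ on $[0,1]\setminus[\eta,1-\eta]$.

Let $N$ be a multiple of the denominator of $a_0$, and let $a^*$ maximize
$\chi$ on the grid $\{0,1/N,\ldots,1\}$. Then $a^*\in[\eta,1-\eta]$ and
$\psi^*=\psi(a^*)\ge\delta$. For a grid point $a^*+e$, the inequality
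$\chi(a^*+e)\le\chi(a^*)$ gives
\begin{equation}\label{eq:touch1}
\psi(a^*+e)/\psi^*\ \le\ 1+\sigma e-\gamma_1e^2 .
\end{equation}
Here $\sigma=(\psi(1)-\psi(0)+\gamma(1-2a^*))/\psi^*$ is bounded in absolute
value by a constant, and $\gamma_1$ is a positive rational constant not
exceeding $1$ or $\gamma/\max\psi$.

We reduce from minimum bisection \cite{GJS}. Let $H$ have $2\nu$ nodes and
$m\ge1$ edges. Its nodes are the free nodes, and $N$ is a sufficiently large
constant multiple of $\nu$. Let $\tilde\sigma$ be a multiple of $\gamma_1/N$
nearest to $\sigma$. With $e=(|X|-\nu)/N$, take
\[
u(A\cup X)=u+(a^*+e)g,\qquad
C_0(A\cup X)=1+\tilde\sigma e+\frac{\gamma_1}{8mN^2}\,{\rm cut}_H(X).
\]
Since $\nu/N$ is small, Lemma~\ref{lem:build} applies, $a^*+e$ is a grid
point, and $0<1+\tilde\sigma e\le2$.

If $e=0$, the ratio equals $(1+\gamma_1{\rm cut}_H(X)/(8mN^2))/\psi^*$, which
is at most $(1+\gamma_1/(8N^2))/\psi^*$. If $e\ne0$, then $|e|\ge1/N$, and
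so $|\sigma-\tilde\sigma||e|\le\gamma_1e^2/2$. By (\ref{eq:touch1}),
\[
\psi(a^*+e)/\psi^*\ \le\ 1+\tilde\sigma e-\frac{\gamma_1}{2N^2}
\ \le\ (1+\tilde\sigma e)\Big(1-\frac{\gamma_1}{4N^2}\Big),
\]
and the ratio is at least $(1+\gamma_1/(4N^2))/\psi^*$. The optimal segments
are therefore the minimum bisections of $H$.

There are $O(N^2)$ candidates for $(a^*,\tilde\sigma)$. We solve the
instance for each of them and keep the best bisection returned. All weights
have polynomially bounded numerators and common denominator, so (R$_\phi$)
is strongly NP-hard.

\subsection{Failure of monotonicity}

Suppose that (N2) fails. Then there are rational $u$ and $\tau>0$ with
$\phi(u+\tau r_h)>\phi(u)$. Let $g$ equal $(1,0,-1)$ in edge block $h$ and
vanish elsewhere. Consider
\[
\psi(a,b)=\phi(u+ag+br_h)
\]
on a rectangle $|a|\le a_0$, $0\le b\le\tau$ whose image lies in $\Omega$,
and let $\Psi$ be its maximum there. Fix $\gamma>0$ with
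$\delta=\psi(0,\tau)-\psi(0,0)-\gamma\tau>0$. Fix $\eta\in(0,a_0/2]$ such
that $\psi(a,b)<\psi(0,0)+\delta$ when $|a|\le\eta$ and $b\le\eta$. Let
$M=\Psi/\eta^2$ and
\[
\chi(a,b)=\psi(a,b)-\gamma b-Ma^2 .
\]
Let $N$ be a multiple of the denominator of $\tau$. Let $(a^*,b^*)$ maximize
$\chi$ over the points of the rectangle whose coordinates are multiples of
$1/N$. The maximum is at least $\chi(0,\tau)=\psi(0,0)+\delta$. Hence
$|a^*|<\eta$, $b^*>\eta$ and $\psi^*=\psi(a^*,b^*)\ge\delta$. With
$\sigma=2Ma^*/\psi^*$, every grid point with $b\le b^*$ satisfies
\begin{equation}\label{eq:touch2}
\psi(a,b)/\psi^*\ \le\ 1+\sigma(a-a^*)+\frac M\delta(a-a^*)^2-\frac\gamma\Psi(b^*-b).
\end{equation}

We reduce from maximum cut \cite{GJS}. Given $H$, let $H'$ consist of two
disjoint copies of $H$. Let $H'$ have $m$ edges and maximum cut size $m^*$.
Its nodes are the free nodes, and its edges get $w^h$-weight $2/N$. Let
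$e=\sum_{i\in X}\deg(i)-m$, which is the number of edges inside $X$ minus
the number inside its complement. The edges of $H'$ contribute to block $h$
the vector
\[
\frac mN(1,0,1)+\frac eN(1,0,-1)+\frac{{\rm cut}_{H'}(X)}N(-1,2,-1).
\]
Take $N$ to be a sufficiently large constant multiple of $m^2$. The seeds can
then be weighted so that the profile is $u+ag+br_h$, where
\[
a=a^*+e/N,\qquad b=b^*-(m^*-{\rm cut}_{H'}(X))/N .
\]
This is a grid point of the rectangle, since $m/N\le\eta$. Let
$\tilde\sigma$ be a multiple of $1/N$ nearest to $\sigma$. By
Lemma~\ref{lem:build}(b) we can make the numerator $1+\tilde\sigma e/N$.

A maximum cut of one copy of $H$, together with its complement in the other
copy, has $e=0$ and ratio exactly $1/\psi^*$. If $X$ is not a maximum cut of
$H'$, then (\ref{eq:touch2}) gives
\[
\psi(a,b)/\psi^*\ \le\ 1+\frac{\tilde\sigma e}N+\frac m{N^2}+\frac{Mm^2}{\delta N^2}-\frac\gamma{\Psi N}
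\ <\ 1+\frac{\tilde\sigma e}N ,
\]
so its ratio exceeds $1/\psi^*$. Thus every optimal segment is a maximum cut
of $H'$. Since $|\sigma|\le2M\eta/\delta$, there are polynomially many
candidates for $(a^*,b^*,\tilde\sigma,m^*)$. Trying all of them and keeping
the largest cut returned proves strong NP-hardness.

To finish the proof of Theorem~\ref{thm:main}(b), let $H$ be a single edge
in whichever construction applies. Every optimal segment separates the two
ends of this edge. Exchanging these two nodes preserves $C_0$ and the
profile. It therefore preserves each $S_\mu$, which is unique. Hence no
parametric cut separates them. \qed

\section{Smooth denominators with arbitrary weights}\label{sec:large}

In this section $\phi$ satisfies the hypotheses of
Theorem~\ref{thm:smooth}.

\subsection{The polynomial case}

Suppose that every $Q(u)$ is entrywise nonnegative. Let $\tilde U(x)$ be the
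expected profile of a random segment that contains each non-seed node $i$
independently with probability $x_i$. Then $\tilde U(x)\in\Omega$, and
$\partial_i\tilde U\in K$ by (\ref{eq:nest}). For $i\ne j$ we have
$\partial_i\partial_j\tilde U=-\sum_hw^h_{ij}r_h$. Using (N2),
\[
\partial_i\partial_j\,\phi(\tilde U)=
(\partial_i\tilde U)^T\,\nabla^2\phi\ \partial_j\tilde U-\sum_hw^h_{ij}\,\nabla\phi\cdot r_h\ \ge\ 0 .
\]
Integrating over $x_i$ and $x_j$ shows that $\phi(u(S))$ is supermodular in
$S$.

To avoid irrational values, let $\Phi(S)$ be an approximation of
$\phi(u(S))$ within $\eta=2^{-b}$ by a multiple of $\eta$, plus
$2\eta|S|^2$. The approximation changes each second difference by at most
$4\eta$, and the added term raises it by $4\eta$. So $\Phi$ is positive and
supermodular. We minimize $C_0/\Phi$ exactly by binary search, answering
each $\lambda$-question by submodular minimization \cite{GLS}. Since $\phi$
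is computable, a polynomially large $b$ ensures that the result is optimal
for (R$_\phi$).

\subsection{The weakly NP-hard case}\label{sec:weak}

Suppose that $Q(u^0)$ has a negative entry, for the moves $g$ and $g'$. Then
$\phi$ does not vanish identically near $u^0$, so we may take $u^0$ rational
with $\phi(u^0)>0$. For small $a,b\ge0$,
\[
\frac{\phi(u^0+ag+bg')}{\phi(u^0)}
=1+\ell_1a+\ell_2b+\alpha a^2+\gamma b^2-2\beta ab+O((a+b)^3),
\]
where $\beta>0$, and $\alpha,\gamma\ge0$ by (N1). Finite differences give
these five coefficients to any number of bits in polynomial time.

We reduce from maximum cut in a graph $H$ with nodes $1,\ldots,\nu$ and
$m\ge1$ edges. Fix an integer $\rho\ge2+4(\alpha+\gamma)/\beta$, and let
$a_i=\rho^i$ and $\Lambda=\sum_ia_i$. Each node $i$ of $H$ gives two free
nodes, with indicators $x_i$ and $x'_i$. The profile is
\[
u^0+\eps Yg+\eps Zg',\qquad\mbox{where }\ Y=\sum_ia_ix_i,\quad Z=\sum_ia_ix'_i,
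\]
and $\eps>0$ is chosen below. Let $e_i=1-x_i-x'_i\in\{-1,0,1\}$. Call a
segment {\em consistent} if all $e_i$ vanish. Define
\[
\pi=\sum_i\Big[\beta a_i^2e_i^2+2a_ie_i\sum_{j<i}a_j(\alpha x_j+\gamma x'_j)\Big].
\]
Since $\sum_{j<i}a_j\le a_i/(\rho-1)$, the second term in the bracket has
absolute value at most $\beta a_i^2|e_i|/2$. Hence $\pi=0$ on consistent
segments, and $\pi\ge\beta/2$ on all others.

The function $\pi$ is not submodular, but it becomes so when we add the
quadratic part of the denominator, $P=\alpha Y^2+\gamma Z^2-2\beta YZ$.
Indeed, for binary variables $e_i^2=1-x_i-x'_i+2x_ix'_i$, and so
\begin{eqnarray*}
P+\pi&=&\sum_ia_i^2\big[\alpha x_i+\gamma x'_i+\beta(1-x_i-x'_i)\big]
-2\beta\sum_{i\ne j}a_ia_jx_ix'_j\\
&&{}+2\sum_{j<i}a_ia_j\big[\alpha(1-x'_i)x_j+\gamma(1-x_i)x'_j\big].
\end{eqnarray*}
Every quadratic coefficient here is nonpositive.

Let $T=\sum_{[i,j]\in E(H)}(x_ix'_j+x'_ix_j)$. Then $0\le T\le2m$, and on a
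consistent segment $T$ is the size of the cut of $H$ defined by $x$. Let
$\zeta=\zeta_0/m$ for a rational constant $\zeta_0\in(0,\beta/8]$. The
numerator is
\[
1+\eps(\ell_1Y+\ell_2Z)+\eps^2(P+\pi-\zeta T).
\]
We round its coefficients to rationals with total error at most $\eps^3$,
keeping the quadratic ones nonpositive. When $\eps\Lambda$ is below a small
constant, Lemma~\ref{lem:build} realizes both the profile and the numerator,
and
\[
\phi(u^0)\,\frac{C_0(S)}{\phi(u(S))}=1+\eps^2(\pi-\zeta T)+O(\eps^3\Lambda^3).
\]
Take $\eps$ to be a small constant multiple of $\zeta/\Lambda^3$, so that the
error term is less than $\eps^2\zeta/2$ in absolute value. All weights then
have polynomially many bits.

On an inconsistent segment $\pi-\zeta T\ge\beta/4\ge\zeta$. On a consistent
segment $\pi-\zeta T$ is $-\zeta$ times the size of the cut. Hence every
optimal segment is consistent and gives a maximum cut of $H$. Together with
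Theorem~\ref{thm:list}, this proves Theorem~\ref{thm:smooth}. \qed

\section{Brief remarks about particular criteria}\label{sec:remarks}

\subsection{Boundary, cohesion and size}

The simplest way to combine the three goals is to raise cohesion and size to
powers.

\begin{cor}
Let $b$ and $c$ be rational. Minimizing
$C_0(S,\bar S)\big/\big(C_1(S,S)^b\,V_1(S)^c\big)$ is
\begin{enumerate}
\item[(i)] polynomial if $b=0$ and $c\notin(0,1)$, or if $b\ge1$ and
$c\in\{0\}\cup[1,\infty)$;
\item[(ii)] weakly NP-hard, with a fully polynomial approximation scheme, if
$c<0$ and $b+c\ge1$;
\item[(iii)] strongly NP-hard in all other cases.
\end{enumerate}
If $c<0$, $b+c>1$ and $V_1(S)=|S|$, then the problem is polynomial for
arbitrary edge weights.
\end{cor}
\pf Condition (N2) says that $b\ge0$. Apart from a zero row and column and a
positive diagonal scaling, $Q(u)$ is
\[
\left(\begin{array}{cc}b(b-1)&bc\\ bc&c(c-1)\end{array}\right),
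\qquad\mbox{with determinant }\ bc(1-b-c).
\]
A symmetric $2\times2$ matrix is copositive exactly when its diagonal is
nonnegative and either its off-diagonal entry or its determinant is
nonnegative. Theorems~\ref{thm:main}, \ref{thm:smooth} and~\ref{thm:approx}
now give (i)--(iii).

For the last claim we verify (\ref{eq:strict}) and apply
Theorem~\ref{thm:exact}. Write the cohesion and size of $u'$ and $u$ as
$1\pm d_1$ and $1\pm d_2$ times those of their midpoint, with
$d\in[0,1)^2$. We need $\Gamma(d)\ge\kappa d_2^2$, where
\[
\Gamma(d)=\tfrac12\big[(1+d_1)^b(1+d_2)^c+(1-d_1)^b(1-d_2)^c\big]-1 .
\]
The matrix above is now positive definite. So $\Gamma$ is convex,
$\Gamma(0)=0$, and $\Gamma(d)\ge\kappa_0\|d\|^2$ for $\|d\|\le d_0$, with
constants $\kappa_0,d_0>0$. For $\|d\|>d_0$, convexity gives
$\Gamma(d)\ge\kappa_0d_0\|d\|\ge\kappa_0d_0\|d\|^2/\sqrt2$. \qed

\subsection{Similarity and dissimilarity between colors}\label{sec:color}

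Let each pixel $i$ have one of $p$ colors, ${\rm col}(i)$. Let $J$ be a fixed
symmetric rational $p\times p$ matrix, whose positive entries express
similarity and whose negative entries express dissimilarity. The similarity
within a segment is
\[
\sum_{i,j\in S}J_{{\rm col}(i),{\rm col}(j)}=z^TJz,
\]
where $z$ is the color histogram of $S$. Dividing the cut by
$\phi=\max\{0,z^TJz\}$ gives a signed form of the normalized cut of
\cite{Hoc}. We exclude the trivial case in which $\phi$ vanishes
identically.

\begin{cor}
The signed normalized cut problem is solvable in polynomial time if $J$ is
copositive, and is NP-hard otherwise.
\end{cor}
\pf Take $q=0$ and let $v^h$ indicate color $h$, so that $W\le n$. If $J$ is
copositive, then $\phi$ is nested-convex, and Theorem~\ref{thm:list} and the
remark following it apply.

Otherwise $\xi^TJ\xi<0$ for some $\xi\ge0$. Wherever $\phi$ is positive it is
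strictly concave in direction $\xi$, so Section~\ref{sec:N1} applies. Since
$\phi$ is homogeneous, the node weights there can be scaled to polynomially
bounded integers. Delete the unused nodes $s',t'$. Replace each other node by
as many pixels of each color as its weights prescribe, and tie these pixels
together by $w^0$-edges too heavy to be cut by an optimal segment. \qed

\medskip
As an example, place five hues on a circle. Let the affinity be $+1$ for
equal or neighboring hues and $-1$ for the other pairs. This $J$ is the Horn
matrix, which is copositive but is not the sum of a positive semidefinite
matrix and a nonnegative one \cite{HN}. The denominator is thus neither
convex nor supermodular, and it does not split into quadratic forms of these
two kinds. Nevertheless the problem is polynomial, and a parametric cut is
optimal. With arbitrary pixel weights it is weakly NP-hard, by
Theorem~\ref{thm:smooth}.

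\subsection{The scope of the classification}

The hardness results concern general graphs with seeds, in which the sets of
weights are chosen independently. Restricted inputs can be easier. For
instance, the denominator $C_1(S,S)+C_1(S,\bar S)$ violates (N2), so its
problem is strongly NP-hard. Yet for $w^0=w^1$ it has the same optimal
segments as $C_1(S,S)$, as observed in \cite{Hoc}. We do not classify the
problems on planar grids or without seeds.

\end{document}
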